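# Rounds versus Radius in Worst-Case Paired Robustness Certification of Reinforcement Learning Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed policy should withstand every admissible attack, but a simulation study samples only some of them. FoSeRL (Taheri et al., 2026) measures damage by comparing attacked and unattacked runs of one episode. Its finite-sample guarantee holds under an attack law frozen before verification. We ask how much of the true *worst-case* radius can be certified with $r$ rounds of frozen experiments.

For precommitted attacks on $K$ of $T$ steps, fixed $r$, and polynomially many simulator calls, we show that every sound verifier loses a factor $K^{1/(2r)}$ on some system, up to logarithms. This holds for every target reliability $\rho\ge0.8$, even with known policy and dynamics and any constant slack in tolerance and failure probability.

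We then give a verifier that loses only $T^{1/(2r)}$, up to logarithms, on arbitrary dynamics. It requires scalar actions with Gaussian noise of scale $\sigma$, constant attack density $K/T$, magnitudes below a small multiple of $\sigma/\sqrt T$, and constant slack. In this regime the exponent $1/(2r)$ is exact for every fixed $r$.

## 1 Introduction

Tampering with a controller's commands can reduce its return, and so can an unlucky episode. Taheri et al. (2026) separate these effects by running each episode twice with the same randomness, once with the attack and once without. They call a policy robust if every precommitted attack, on at most $K$ steps and of magnitude at most $b$, keeps the paired loss within a tolerance with high probability. Their Problem 1 asks for the largest such $b$.

Their data-driven procedure, FoSeRL, certifies a weaker property. It freezes a distribution over attacks and bounds the failure probability averaged over that distribution. The authors point out that this does not solve Problem 1. They also allow the distribution to favor difficult attacks found at the design stage, and allow the test to be repeated.

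This suggests a route to the worst-case guarantee: sample, learn where the policy is fragile, freeze a better attack law, and sample again. We determine how far that route can go.

**Contributions.** ***(i)*** For fixed $r$, constant slack and $\rho\ge0.8$, every sound $r$-round verifier with $n$ calls per round loses a factor $K^{1/(2r)}/\mathrm{polylog}(n)$ in the radius on some system (Theorem 1). No restriction is placed on its attack laws, certificate class, or computation. ***(ii)*** For small attacks of constant density on scalar actions with Gaussian noise, $r$ Gaussian attack laws and polynomially many rollouts achieve loss $O(T^{1/(2r)}\sqrt{r\log T})$ with constant slack (Theorem 2). ***(iii)*** In that regime, up to logarithms, the optimal loss is therefore $T^{1/2}$ with one round and $T^{1/4}$ with a design round followed by a verification round. Logarithmically many rounds reduce it to $O(\log T)$ (Corollary 1).

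**Related work.** Randomized smoothing (Cohen et al., 2019) and policy smoothing (Kumar et al., 2022) give worst-case certificates from samples; Zhao et al. (2027) survey the RL literature. Taheri et al. adapt smoothing to the paired event and observe that it fails unless the nominal return concentrates within the tolerance. Theorem 2 needs no such concentration.

A precommitted attack resembles a universal perturbation (Moosavi-Dezfooli et al., 2017). The closest query model is the tolerant black-box certification of Ashtiani et al. (2020), where each input has its own perturbation. Singh (2026) proves limits of assurance for a different reason: the adversary waits until testing ends. We know of no earlier tradeoff between rounds and radius for the paired criterion.

Several proof ideas are borrowed. Revealing one secret per round follows Nemirovski (1994) and Balkanski and Singer (2018). Hiding a direction by matching moments follows Diakonikolas et al. (2017). Lemma 2 combines the Gaussian mechanism of differential privacy (Dwork and Roth, 2014) with extrapolation to zero noise. The verifier uses gradient moments of a smoothed black box, as in De et al. (2019), and its update resembles spectral filtering in robust statistics (Dong et al., 2019). The new elements are the tensor construction that enforces $r$ rounds and the certificate that matches it.

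## 2 Problem Formulation

Proofs and standard facts are deferred to the appendix. We use the finite-horizon model of Taheri et al., with bounded measurable rewards and action space $\mathbb R$. A *system* is an environment together with its fixed policy. The admissible attacks are
$$\mathcal A(K,b)=\{\delta\in\mathbb R^T:\ |\mathrm{supp}\,\delta|\le K,\ \|\delta\|_\infty\le b\},\qquad 1\le K\le T.$$

**Assumption 1 (Gaussian action noise).** The policy adds $W_t$ to its command at time $t$, where $W\sim N(0,\sigma^2I_T)$ and $\sigma\ge0$ is known. The vector $W$ enters the system only in this way. It is independent of the remaining episode randomness $\eta$, which includes the initial state.

An attack adds a further $\delta_t$ to the action. The return is thus $R(\eta,W+\delta)$ for a measurable function $R$, whatever feedback the policy applies.

**Definition 1 (Paired robustness; Taheri et al.).** Let $D(\delta)=R(\eta,W)-R(\eta,W+\delta)$. A system is *$(K,b,\alpha,\rho)$-robust* if $\mathbb P(D(\delta)\le\alpha)\ge\rho$ for every $\delta\in\mathcal A(K,b)$.

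**Definition 2 (Verifier).** An *$(r,n)$-verifier* is a randomized procedure that makes at most $n$ simulator calls in each of $r$ rounds, and then accepts or is inconclusive. All calls of a round are fixed before any is answered. A call specifies a starting state and time, the random inputs, and arbitrary perturbations. It returns the ensuing states and rewards. Starting states and random inputs may be chosen or sampled, and may be shared between calls.

Throughout, fix $\alpha>0$, $\rho\in[0.8,1)$ and $\beta\in(0,1/3]$. The next definition ranges over all systems satisfying Assumption 1 with the given $T$ and $\sigma$.

**Definition 3 (Soundness and completeness).** Let $0<b\le B$ and $\kappa\in(0,1/10]$. A verifier is

- *sound at $b$* if it accepts with probability at most $\beta$ whenever the system is not $(K,b,\alpha,\rho)$-robust;
- *$\kappa$-complete at $B$* if it accepts with probability at least $1-\beta$ whenever the system is $(K,B,\kappa\alpha,1-\kappa)$-robust.

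If both hold, its *loss* is $B/b$.

A smaller $\kappa$ grants more slack, because fewer systems must be accepted.

**Problem 1 (Rounds versus radius).** Determine the least loss of an $(r,n)$-verifier when $n$ is polynomial in $T$.

## 3 Methodology

The lower bound combines two ambiguities. First, a small probe cannot distinguish a strong sensitivity of low weight, which is harmless, from a weaker sensitivity of high weight, which is not. Only a probe well aligned with the sensitive direction separates them. Second, that direction will be a tensor product of $r$ vectors of dimension $m\approx K^{1/r}$, and each round will expose only one factor. A probe that misses one factor loses a factor $\sqrt m$ of alignment.

Set
$$k=\lceil200+5\ln(rn/\kappa)\rceil,\qquad p=k^{-3},\qquad\varepsilon=\kappa^2.$$

**Lemma 1 (Reproducing weights).** For each $x\in[-k^{-2},1]$ there is a real function $q_x$ on $[0,1]$ with $\int_0^1q_x=1$, $|q_x|\le8k^2$, and
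$$\Big|\int_0^1q_x(v)e^{av}\,dv-e^{ax}\Big|\le e^{-k}\qquad(a\in\mathbb C,\ |a|\le1).$$
For $x\in[0,1]$, also $|q_x-q_0|\le k^4x$.

These weights let us conceal any unit vector inside one fixed distribution. Let $s(v)=4k(1+k^2v)$ and $G=\int_0^1N(0,s(v)I_m)\,dv$. Hats denote characteristic functions.

**Lemma 2 (Hiding a direction).** For every unit vector $u\in\mathbb R^m$ there is a probability measure $H_u$ such that
$$\big|p\,e^{i\langle u,y\rangle}+(1-p)\widehat H_u(y)-\widehat G(y)\big|\le2e^{-k}\qquad(|y|\le k^{-2}).$$

We now build hard systems for any $0<b\le B$ with
$$B/b\le\kappa^3k^{-6r}K^{1/(2r)}.\tag{1}$$
Put $m=\lfloor K^{1/r}\rfloor$, $d=m^r\le K$, and
$$L=\frac{2\sqrt d\,B}{\kappa b},\qquad\theta=\frac{2kL}{\sqrt m},\qquad v_0=\frac{\varepsilon p^{r-1}}{k^4},\qquad\Omega=\frac{\pi}{v_0\sqrt d}.$$
Since $m\ge K^{1/r}/2$, condition (1) gives
$$\Omega\theta=\frac{4\pi k^{3r+2}B}{\kappa^3b\sqrt m}\le4\sqrt2\,\pi k^{2-3r}\le k^{3-3r}.\tag{2}$$

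Identify $\mathbb R^d$ with $(\mathbb R^m)^{\otimes r}$. The secret is $u=(u_1,\dots,u_r)$, with independent components uniform on $\{\pm m^{-1/2}\}^m$. Write $z^{(j)}$ for the contraction of the first $j$ slots of a tensor $z$ with $u_1,\dots,u_j$. Thus $|z^{(j)}|$ is nonincreasing in $j$, and $z^{(r)}$ is a scalar.

**Definition 4 (Covariance hierarchy).** Fix $u$. Draw $v$ uniformly from $[0,1]$ and $a_2,\dots,a_r$ from $G$, independently. For $1\le j\le r$, let
$$\xi_j=v\Omega\;u_1\otimes\cdots\otimes u_j\otimes a_{j+1}\otimes\cdots\otimes a_r.$$
Obtain $\xi_j'$ by replacing the factor $u_j$ with an independent draw from $H_{u_j}$. Let $c_j(z)=\mathbb E\cos\langle\xi_j,z\rangle$ and $c_j'(z)=\mathbb E\cos\langle\xi'_j,z\rangle$. Define
$$h_j=1-\varepsilon+\varepsilon\Big[p^{j-1}c_j+\sum_{i=2}^jp^{i-2}(1-p)c_i'\Big]\qquad(1\le j\le r),$$
$$h_{r+1}(z)=h_r(z)+(1-\varepsilon)\Big[\cos(v_0\Omega z^{(r)})-1+\int_0^1(q_0-q_{v_0})(v)\cos(v\Omega z^{(r)})\,dv\Big].$$
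Finally, for $1\le j\le r+1$, set
$$C_j(z)=\varepsilon\mathbf 1_{\{z=0\}}+(1-\varepsilon)e^{-|z|^2/L^2}h_j(z).$$

For $j\le r$, the function $C_j$ depends on the secret only through $u_1,\dots,u_j$. Call $z$ *$j$-quiet* if $|z|^2>kL^2$ or $|z^{(j)}|\le\theta$.

**Lemma 3 (Properties of the hierarchy).** Under (1):

- **(a)** On any finite set of distinct points, the matrix $(C_j(x-x'))$ has unit diagonal and is $\succeq\varepsilon I$.
- **(b)** $C_r(z)\ge1-4\varepsilon$ whenever $\|z\|_\infty\le2B/b$. In contrast, $C_{r+1}(z^*)\le0$ for $z^*=\sqrt d\,u_1\otimes\cdots\otimes u_r\in\{\pm1\}^d$.
- **(c)** For fixed $z$ and $u_1,\dots,u_{j-1}$, the probability over $u_j$ that $z$ is not $j$-quiet is at most $2e^{-k}$.
- **(d)** If $z$ is $j$-quiet, then $|C_i(z)-C_j(z)|\le4r^2e^{-k}$ for $j\le i\le r+1$.

Fix a nonempty finite set $\mathcal X\subset\mathbb Z^d$ and an integer $N\ge rn$. In *world $j$*, draw $u$, and then draw independent centered Gaussian fields $\Gamma_1,\dots,\Gamma_N$ on $\mathcal X$ with covariance $C_j(x-x')$.

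**Lemma 4 (One factor per round).** Assume (1). If an algorithm reads at most $n$ entries $\Gamma_\eta(x)$ in each of $r$ rounds, its acceptance probabilities in worlds $r$ and $r+1$ differ by at most $1/100$.

Using the sign of the field as a terminal reward makes world $r$ robust and world $r+1$ fragile. This gives the main result.

**Theorem 1 (Limit of $r$-round certification).** Let $1\le K\le T$, $\sigma\ge0$, $0<b\le B$, $\rho\in[0.8,1)$ and $\kappa\in(0,1/10]$. Every $(r,n)$-verifier that is sound at $b$ and $\kappa$-complete at $B$ satisfies
$$\frac Bb>\frac{\kappa^3K^{1/(2r)}}{\lceil200+5\ln(rn/\kappa)\rceil^{6r}}.$$
This remains true if the verifier is given the initial law, the policy and the dynamics, so that only the reward function is unknown.

## 4 Data-Driven Worst-Case Certification

We now match the exponent at constant attack density. Assume $\sigma>0$. Each round freezes one Gaussian attack law and records the second moments of the attacks, weighted by the damage they cause.

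### 4.1 Certificate Synthesis

Let $\ell(s)=\min\{1,|s|/\alpha\}$ and $J=\lceil T/K\rceil$. Two rollouts with shared randomness give the statistic
$$\Psi(\delta)=1-e^{-|\delta|^2/(8\sigma^2)}\Big[1-\ell\big(R(\eta,W-\tfrac\delta2)-R(\eta,W+\tfrac\delta2)\big)\Big]\in[0,1].$$
Write $\psi(\delta)=\mathbb E\Psi(\delta)$.

**Lemma 5 (Spectral form of paired damage).** Under Assumption 1, there is a probability measure $\mu$ on $\mathbb R^T$ such that, for all $\delta$,
$$\psi(\delta)=\int(1-\cos\langle\xi,\delta\rangle)\,d\mu(\xi),\qquad\mathbb P(D(\delta)>\alpha)\le\psi(\delta)+|\delta|/\sigma.$$
If the system is $(K,B,\kappa\alpha,1-\kappa)$-robust and $B\sqrt T\le\kappa\sigma$, then $\psi\le5J\kappa$ on $[-B,B]^T$.

Fix a scale $\tau>0$. For $S\succ0$ and $Z\sim N(0,S)$, define
$$V(S)=\mathbb E\psi(\tau Z),\qquad M(S)=\mathbb E\big[\psi(\tau Z)(S^{-1}ZZ^\top S^{-1}-S^{-1})\big].$$
Both are averages under one attack law, yet together they control every attack.

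**Lemma 6 (From an attack law to all attacks).** If $S'\succeq S\succ0$, then $0\preceq M(S')\preceq M(S)$. Moreover,
$$\mathrm{tr}(SM(S))\le2V(S),\qquad\psi(\delta)\le2V(S)+\frac{\delta^\top M(S)\delta}{2\tau^2}\quad\text{for all }\delta.$$

Enlarging $S$ therefore shrinks the quadratic term. To choose the enlargement, let $\mathcal K=\{\Sigma\succeq0:\Sigma_{tt}\le1\text{ for all }t\}$. For $A\succ0$, consider the concave maximization
$$\Phi_j(A)=\max_{\Sigma\in\mathcal K}\ \mathrm{tr}\big[(A^{1/2}\Sigma A^{1/2})^{j/(j+1)}\big].$$

**Lemma 7 (Progress per round).** Let $A_1\succeq\cdots\succeq A_r\succ0$, and let $\Sigma_j$ attain $\Phi_j(A_j)$. If $\mathrm{tr}A_1\le a$ and $\mathrm{tr}(\Sigma_jA_{j+1})\le a$ for all $j<r$, then
$$\max_{\Sigma\in\mathcal K}\mathrm{tr}(\Sigma A_r)\le aT^{1/r}.$$

### 4.2 Certificate Verification

> **Algorithm 1: Certification in $r$ rounds**
>
> Set $\nu=(1-\rho)/11$, $\tau=B/\sqrt{2r\ln(2T/\nu)}$, $\zeta=\nu/(3r^2T)$ and $S_1=I$. For $j=1,\dots,r$:
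>
> 1. Draw $n/2$ independent vectors $Z\sim N(0,S_j)$, and evaluate each $\Psi(\tau Z)$ on a fresh episode. Form the sample means $\bar V_j$ and $\bar M_j$ that estimate $V(S_j)$ and $M(S_j)$.
> 2. Set $A_j=\bar M_j+2(r-j+1)\zeta I$. If $A_j\not\succ0$, return *inconclusive*.
> 3. Let $\Sigma_j$ attain $\Phi_j(A_j)$, and set $S_{j+1}=S_j+\Sigma_j$.
>
> **Accept** if $\bar V_r\le3\nu$ and $\max_{\Sigma\in\mathcal K}\mathrm{tr}(\Sigma A_r)\le5\nu T^{1/r}$. Otherwise return *inconclusive*.

**Theorem 2 (Worst-case certificate).** Under Assumption 1, let $\kappa\le(1-\rho)/(55\lceil T/K\rceil)$ and $0<B\le\kappa\sigma/\sqrt T$. With $n=O\big(r^5T^4/(\beta(1-\rho)^2)\big)$, Algorithm 1 is sound at $b$ and $\kappa$-complete at $B$, where
$$\frac Bb=T^{1/(2r)}\sqrt{2r\ln\frac{22T}{1-\rho}}.$$

**Corollary 1 (Exact exponent).** Fix $\rho$, $\beta$ and a density $c\in(0,1]$. Let $K\ge cT$, $\kappa=(1-\rho)/(55\lceil1/c\rceil)$ and $0<B\le\kappa\sigma/\sqrt T$. As $T\to\infty$:

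- **(a)** For fixed $r$ and $C>4$, the least loss with $T^C$ calls per round is $T^{1/(2r)}$, up to polylogarithmic factors.
- **(b)** For fixed $r$ and $\gamma>0$, loss $T^{1/(2r)-\gamma}$ requires $\exp(T^{\Omega(1)})$ calls.
- **(c)** With polynomially many calls, $\lceil\ln T\rceil$ rounds achieve loss $O(\log T)$, and polylogarithmic loss requires $\Omega(\sqrt{\log T/\log\log T})$ rounds.

## 5 Discussion

**Consequences for FoSeRL.** When its attack laws are declared before any rewards are seen, FoSeRL selects all episodes and successor queries independently of the rewards. On our hard systems the dynamics are known, so this amounts to one round. Choosing the operational law from the synthesis data makes it two rounds. At fixed slack, any worst-case upgrade with these sampling patterns and polynomially many calls loses $K^{1/2}$ or $K^{1/4}$ respectively, up to logarithms. Better barrier networks or calibration bounds cannot change this. The guarantee that FoSeRL actually claims is unaffected.

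**The cost of pairing.** When $B\le\kappa\sigma/\sqrt T$, the attacked and nominal returns have laws within total variation $\kappa/2$. One round of nominal rollouts therefore determines any tail probability of the attacked return, up to $\kappa/2$ and sampling error, with no loss in radius. In this regime, the need for adaptivity comes from pairing the two runs.

**Limitations and outlook.** The results are asymptotic, and the constants in Theorem 1 make it vacuous at benchmark horizons. The hard systems have state dimension of order $T$ and a discontinuous reward. Theorem 2 covers only magnitudes at the scale of policy smoothing, and its sample bound is not optimized. We do not claim that Theorem 1 is tight when $K\ll T$. The gap in Corollary 1(c) also remains open.

## A Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_s$ for a Schatten norm of a matrix. Total variation distance is denoted by $\mathrm{TV}$.

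**(F1)** The Legendre polynomials satisfy $|P_i|\le1$ and $|P_i'|\le i(i+1)/2$ on $[-1,1]$. Also $|P_i(\pm\cosh t)|\le\exp(i\cdot t)$ for integers $i\ge0$ and $t\ge0$ (Szegő, 1975).

**(F2)** If $Y$ has independent uniform sign or standard normal entries, then $\mathbb P(|AY|^2>4k|A|^2)\le2e^{-k}$ for every matrix $A$. Indeed, $|AY|^2/|A|^2$ is a convex combination of squares of unit linear forms $X$. Each satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$, so Jensen's and Markov's inequalities apply.

**(F3)** Jointly Gaussian standard normals $X,X'$ with correlation $c$ satisfy $\mathbb P(X>0\ge X')=\arccos(c)/(2\pi)\le\sqrt{(1-c)/8}$.

**(F4)** By Pinsker's inequality, $\mathrm{TV}(W+x,W)\le|x|/(2\sigma)$.

**(F5)** Hölder's inequality states that $\|AA'\|_t\le\|A\|_s\|A'\|_{s'}$ when $1/t=1/s+1/s'\le1$. The Lieb–Thirring inequality states that $\mathrm{tr}[(P^{1/2}AP^{1/2})^s]\le\mathrm{tr}(A^sP^s)$ for $A,P\succeq0$ and $s\ge1$ (Bhatia, 1997).

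## B Proofs

### B.1 Proof of Lemma 1

Let
$$q_x(v)=\sum_{i<k}(2i+1)P_i(2x-1)P_i(2v-1).$$
By orthogonality, $\int_0^1q_xf=f(x)$ for every polynomial $f$ of degree below $k$. We have $|2x-1|\le1+2/k^2\le\cosh(2/k)$ and $\sum_{i<k}(2i+1)=k^2$. Hence (F1) gives $|q_x|\le e^2k^2\le8k^2$. For $x\in[0,1]$, it gives $|\partial_xq_x|\le\sum_{i<k}(2i+1)i(i+1)\le k^4$.

On $[-1,1]$, the function $e^{av}$ is within $2/k!$ of its Taylor polynomial of degree $k-1$. That polynomial is reproduced exactly, so the error is at most $2(8k^2+1)/k!\le e^{-k}$. ∎

### B.2 Proof of Lemma 2

Take $x=-k^{-2}$, so that $s(x)=0$. The signed measure
$$\lambda=\int_0^1q_x(v)\,N(u,s(v)I)\,dv$$
has total mass one. Its transform is
$$\widehat\lambda(y)=e^{i\langle u,y\rangle}e^{-2k|y|^2}\int_0^1q_x(v)e^{-2k^3|y|^2v}\,dv.$$
For $|y|\le k^{-2}$, Lemma 1 gives $|\widehat\lambda(y)-e^{i\langle u,y\rangle}|\le e^{-k}$.

For $s\ge4k$, the log-likelihood ratio of $N(u,sI)$ to $N(0,sI)$ has law $N(1/(2s),1/s)$ under the former. It exceeds one with probability at most $e^{-(s-1)/2}\le e^{-k}$. Thus, for every Borel set $E$,
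$$N(u,sI)(E)\le3N(0,sI)(E)+e^{-k}.$$
Integrating over $v$ yields
$$p\lambda(E)\le\tfrac8k\big(3G(E)+e^{-k}\big)\le G(E)+e^{-k}/2.$$

So $G-p\lambda$ has total mass $1-p$, and its negative part has mass at most $e^{-k}/2$. Let $H_u$ be its positive part, normalized to a probability measure. Then $G-p\lambda-(1-p)H_u$ has absolute mass at most $e^{-k}$. Taking transforms proves the claim. ∎

### B.3 Proof of Lemma 3

**(a)** For $j\le r$, the function $h_j$ is a probability mixture of cosines by definition. In $h_{r+1}$, the constant $1-\varepsilon$ is replaced by $(1-\varepsilon)\cos(v_0\Omega z^{(r)})$. Since $c_r(z)=\int_0^1\cos(v\Omega z^{(r)})\,dv$, the weight of $\cos(v\Omega z^{(r)})\,dv$ becomes
$$\varepsilon p^{r-1}+(1-\varepsilon)(q_0-q_{v_0})(v)\ge\varepsilon p^{r-1}-k^4v_0=0.$$
Total mass is unchanged, so $h_{r+1}$ is also a probability mixture of cosines. Such mixtures are positive definite functions, as are their products with a Gaussian kernel. This proves (a).

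**(b)** If $\|z\|_\infty\le2B/b$, then $|z|^2\le\varepsilon L^2$. As $h_r\ge1-2\varepsilon$, we get $C_r(z)\ge(1-\varepsilon)^2(1-2\varepsilon)\ge1-4\varepsilon$. At $z^*$, the phase is $v_0\Omega\sqrt d=\pi$. The mixture in (a) then gives $h_{r+1}(z^*)\le-(1-\varepsilon)+\varepsilon<0$.

**(c)** We may assume $|z|^2\le kL^2$. By (F2), with probability at least $1-2e^{-k}$,
$$|z^{(j)}|\le2\sqrt{k/m}\,|z^{(j-1)}|\le\theta.$$

**(d)** If $|z|^2>kL^2$, both covariances have modulus at most $e^{-k}$. Otherwise $|z^{(l)}|\le\theta$ for $j\le l\le r$. It suffices to show that $|h_{l+1}(z)-h_l(z)|\le4re^{-k}$ for each such $l$.

For $l=r$, inequality (2) gives $|\Omega z^{(r)}|\le1$. Lemma 1, with imaginary exponent at $x=0$ and $x=v_0$, bounds the difference by $2e^{-k}$.

For $l<r$,
$$h_{l+1}-h_l=\varepsilon p^{l-1}\big[pc_{l+1}+(1-p)c'_{l+1}-c_l\big].$$
Contract the last $r-l-1$ slots of $v\Omega z^{(l)}$ with $a_{l+2},\dots,a_r$, and call the result $y\in\mathbb R^m$. The bracket at $z$ equals
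$$\mathbb E\,\mathrm{Re}\big[pe^{i\langle u_{l+1},y\rangle}+(1-p)\widehat H_{u_{l+1}}(y)-\widehat G(y)\big].$$
By (F2), each contraction multiplies the norm by at most $\sqrt{4k\,s(1)}\le k^3$, except with probability $2e^{-k}$. There are at most $r-2$ contractions. Hence $|y|\le\Omega\theta k^{3(r-2)}\le k^{-3}$, except with probability $2(r-2)e^{-k}$.

The integrand always has modulus at most $2$. Lemma 2 therefore bounds the bracket in modulus by $2e^{-k}+4(r-2)e^{-k}\le4re^{-k}$. ∎

### B.4 Proof of Lemma 4

Fix the algorithm's coins, and let it read exactly $n$ new entries per round. Let $\mathsf P_i^j$ be the joint law, in world $i$, of $u$ and the answers from the first $j$ rounds. Put
$$\Delta_0=0,\qquad\Delta_j=\max_{j\le i\le r+1}\mathrm{TV}(\mathsf P_i^j,\mathsf P_j^j).$$

Let $E_j$ be the event that all differences $x-x'$ between points read in the first $j$ rounds are $j$-quiet. This event is determined by $u$ and the answers from the first $j-1$ rounds. In world $j-1$, those answers and $u_1,\dots,u_{j-1}$ are jointly independent of $u_j$. By Lemma 3(c), $E_j$ fails there with probability at most $2(rn)^2e^{-k}$. Consequently,
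$$\mathsf P_j^j(E_j^c)\le\Delta_{j-1}+2(rn)^2e^{-k}.$$
For $j=1$ this holds directly, because the first points are fixed.

Given $u$, the density of the answer vector $y\in\mathbb R^{jn}$ in world $i$ is the product of the successive Gaussian conditional densities. It equals the $N(0,\Sigma_i)$ density at $y$, where $\Sigma_i$ is the covariance matrix of the entries that the algorithm reads along $y$. On $E_j$, Lemma 3(a) and (d) give
$$(1-t)\Sigma_j\preceq\Sigma_i\preceq(1+t)\Sigma_j,\qquad t=4r^3ne^{-k}/\varepsilon\le\tfrac12.$$
Thus, on $E_j$,
$$\ln\frac{d\mathsf P_i^j}{d\mathsf P_j^j}\ge-\frac{rnt}2-t\,y^\top\Sigma_j^{-1}y.$$

The quadratic form is the sum of squares of the answers, each standardized conditionally on $u$ and its predecessors. Its mean in world $j$ is therefore $jn$, even though the entries are chosen adaptively. Using $\mathrm{TV}=\mathbb E_j(1-d\mathsf P_i^j/d\mathsf P_j^j)_+$ and $1-e^{-x}\le x$, we obtain
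$$\Delta_j\le\Delta_{j-1}+2(rn)^2e^{-k}+\tfrac32rnt\le\Delta_{j-1}+8r^4n^2e^{-k}/\varepsilon.$$
Hence $\Delta_r\le8r^5n^2\kappa^{-2}e^{-k}\le8e^{-200}$. ∎

### B.5 Proof of Theorem 1

Suppose a sound and complete verifier satisfies (1).

*The systems.* Choose an integer $U$ such that, with probability at least $0.99$, we have $|\lfloor W_t/b\rfloor|<U$ on all of the first $d$ steps. Let $\mathcal X=\{-U,\dots,U\}^d$. Define $Q:\mathbb R^T\to\mathcal X$ by clipping $\lfloor w_t/b\rfloor$ to $[-U,U]$ on those steps.

The initial state is an index $\eta$, uniform on $\{1,\dots,N\}$. The policy plays $W_t$. The state stores $\eta$, the time, and the executed actions. Rewards are undiscounted and vanish except at the last step. For the executed action sequence $w$, the last reward is
$$R(\eta,w)=2\alpha\,\mathbf 1\{\Gamma_\eta(Q(w))>0\}.$$
Each realization of the fields defines a system satisfying Assumption 1, and these systems differ only in their rewards. Any call can be answered by reading at most one entry, whose address is determined by the call. Lemma 4 therefore applies to the verifier.

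For $x,x'\in\mathcal X$, let $f(x,x')$ be the fraction of indices $\eta$ with $\Gamma_\eta(x)>0\ge\Gamma_\eta(x')$. Then
$$\mathbb P(D(\delta)>0)=\mathbb P(D(\delta)=2\alpha)=\mathbb E_Wf(Q(W),Q(W+\delta)).$$
Take $N\ge rn$ large. By Hoeffding's inequality and a union bound over $\mathcal X^2$, with probability at least $0.99$ every fraction is within $\kappa/4$ of its mean given $u$. Call such a realization *typical*.

*World $r$ is robust.* An attack in $\mathcal A(K,B)$ changes each coordinate of $Q$ by at most $B/b+1\le2B/b$. For a typical realization, Lemma 3(b) and (F3) give, simultaneously for all these attacks,
$$\mathbb P(D(\delta)>0)\le\kappa/\sqrt2+\kappa/4<\kappa.$$
Completeness forces acceptance probability at least $0.99\cdot\frac23=0.66$ in world $r$.

*World $r+1$ is fragile.* The attack $\delta=bz^*$, padded with zeros, belongs to $\mathcal A(K,b)$. With probability at least $0.99$ it shifts $Q(W)$ by exactly $z^*$. For a typical realization, Lemma 3(b) and (F3) give
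$$\mathbb P(D(\delta)>\alpha)\ge0.99\big(\tfrac14-\tfrac1{40}\big)>0.2\ge1-\rho.$$
Soundness forces acceptance probability at most $\frac13+0.01$ in world $r+1$.

These two probabilities contradict Lemma 4. ∎

### B.6 Proof of Lemma 5

Let $\varphi$ be the density of $W$, and set
$$F(\eta,s,w)=\sqrt{\varphi(w)/\alpha}\;\mathbf 1\{R(\eta,w)\le s\le R(\eta,w)+\alpha\}.$$
This is a unit vector in $L^2(\mathbb P_\eta\otimes ds\otimes dw)$. Two intervals of length $\alpha$, offset by $x$, overlap in length $\alpha(1-\ell(x))$. Also,
$$\sqrt{\varphi(w)\varphi(w+\delta)}=e^{-|\delta|^2/(8\sigma^2)}\varphi(w+\delta/2).$$
Therefore $1-\psi(\delta)=\langle F,F(\cdot,\cdot,\cdot+\delta)\rangle$. Plancherel's theorem in $w$ gives the spectral form. The density of $\mu$ is the squared modulus of the unitary Fourier transform of $F$, integrated over $\eta$ and $s$.

Let $\Lambda(\delta)=\mathbb E\ell(D(\delta))$, so that $\mathbb P(D(\delta)>\alpha)\le\Lambda(\delta)$. Removing the exponential factor from $\Psi$ changes it by at most $|\delta|^2/(8\sigma^2)$. Shifting $W$ by $\delta/2$ changes its mean by at most $|\delta|/(4\sigma)$, by (F4). Hence
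$$|\psi(\delta)-\Lambda(\delta)|\le|\delta|/\sigma\tag{3}$$
for $|\delta|\le\sigma$. For larger $\delta$, (3) is trivial. This proves the tail bound.

Now assume robustness and $B\sqrt T\le\kappa\sigma$. For $\delta\in\mathcal A(K,B)$, we have $\mathbb P(D(\delta)>\kappa\alpha)\le\kappa$. Applying robustness to $-\delta$ and shifting $W$ by $\delta$ gives $\mathbb P(D(\delta)<-\kappa\alpha)\le3\kappa/2$. Thus $\Lambda(\delta)\le7\kappa/2$.

Any $\delta\in[-B,B]^T$ is a sum of $J$ such attacks with disjoint supports, and its partial sums have norm at most $\kappa\sigma$. Subadditivity of $\ell$ and (F4) give $\Lambda(\delta)\le J(7\kappa/2+\kappa/2)$. By (3), $\psi(\delta)\le5J\kappa$. ∎

### B.7 Proof of Lemma 6

Put $\omega_S(\xi)=e^{-\tau^2\xi^\top S\xi/2}$. Lemma 5, Fubini's theorem and Gaussian integration by parts give
$$V(S)=\int(1-\omega_S)\,d\mu,\qquad M(S)=\tau^2\int\xi\xi^\top\omega_S\,d\mu.$$
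Positivity and monotonicity of $M$ follow. The trace bound follows from $xe^{-x}\le1-e^{-x}$. For the last claim, integrate
$$1-\cos\langle\xi,\delta\rangle\le2(1-\omega_S)+\omega_S\langle\xi,\delta\rangle^2/2.$$
This inequality holds because its right side is a convex combination of two upper bounds on its left side. ∎

### B.8 Proof of Lemma 7

Rescale so that $a=1$; the maximizers do not change. We prove by induction that $\Phi_j(A_j)\le T^{1/(j+1)}$. For $j=1$, the objective is
$$\|\Sigma^{1/2}A_1^{1/2}\|_1\le\sqrt{\mathrm{tr}\,\Sigma\;\mathrm{tr}A_1}\le\sqrt T.$$

For the inductive step, put $s=j+1$ and
$$X=A_j^{1/2}\Sigma_jA_j^{1/2},\qquad P=A_j^{-1/2}A_{j+1}A_j^{-1/2}.$$
Then $0\prec P\preceq I$ and $\mathrm{tr}(XP)\le1$.

The matrix $X$ is invertible. Otherwise, replacing $\Sigma_j$ by $(1-t)\Sigma_j+tI$ would give objective at least
$$(1-t)^{j/s}\Phi_j(A_j)+(t\lambda_{\min}(A_j))^{j/s},$$
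which exceeds $\Phi_j(A_j)$ for small $t>0$.

Take any $\Sigma\in\mathcal K$ and let $Y=A_j^{1/2}\Sigma A_j^{1/2}$. First-order optimality at $X$ gives
$$\|Y^{1/2}X^{-1/(2s)}\|_2^2=\mathrm{tr}(X^{-1/s}Y)\le\mathrm{tr}X^{j/s}=\Phi_j(A_j).$$
The Lieb–Thirring inequality gives
$$\|X^{1/(2s)}P^{1/2}\|_{2s}^{2s}\le\mathrm{tr}(XP^s)\le\mathrm{tr}(XP)\le1.$$
By Hölder's inequality, $\|Y^{1/2}P^{1/2}\|_{2s/(s+1)}^2\le\Phi_j(A_j)$. The matrices $P^{1/2}YP^{1/2}$ and $A_{j+1}^{1/2}\Sigma A_{j+1}^{1/2}$ have the same eigenvalues, since both are similar to $\Sigma A_{j+1}$. Maximizing over $\Sigma$ yields
$$\Phi_{j+1}(A_{j+1})\le\Phi_j(A_j)^{s/(s+1)}\le T^{1/(j+2)}.$$

Finally, subadditivity of $x\mapsto x^{r/(r+1)}$ gives $\mathrm{tr}(\Sigma A_r)\le\Phi_r(A_r)^{(r+1)/r}\le T^{1/r}$. ∎

### B.9 Proof of Theorem 2

*Estimation.* Condition on the rounds before $j$. Since $S_j\succeq I$ and $\Psi\in[0,1]$, each summand of $\bar M_j$ has mean squared Frobenius norm at most $T(T+1)$. Apply Chebyshev's inequality and a union bound. For the stated $n$, with probability at least $1-\beta$,
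$$|\bar M_j-M(S_j)|\le\zeta\ \text{ for all }j,\qquad|\bar V_r-V(S_r)|\le\nu.$$
Work on this event. Then
$$M(S_j)+(2(r-j)+1)\zeta I\preceq A_j\preceq M(S_j)+(2(r-j)+3)\zeta I.$$
In particular, the algorithm does not stop early. By Lemma 6, $A_1\succeq\cdots\succeq A_r\succ0$. Also $M(S_j)\preceq A_j\preceq M(S_j)+3r\zeta I$.

*Soundness.* Note that $b=\tau T^{-1/(2r)}\le B$. Suppose the algorithm accepts, and let $\|\delta\|_\infty\le b$. Then $V(S_r)\le4\nu$ and $\delta\delta^\top/b^2\in\mathcal K$. Moreover, $|\delta|/\sigma\le\kappa\le\nu/5$. Lemmas 5 and 6 give
$$\mathbb P(D(\delta)>\alpha)\le8\nu+\frac{b^2}{2\tau^2}\,5\nu T^{1/r}+\frac\nu5<11\nu=1-\rho.$$

*Completeness.* Suppose the system is $(K,B,\kappa\alpha,1-\kappa)$-robust. By Lemma 5, $\psi\le\nu$ on $[-B,B]^T$. The diagonal entries of $S_j$ are at most $r$, so
$$\mathbb P(\|\tau Z\|_\infty>B)\le2Te^{-B^2/(2r\tau^2)}=\nu.$$
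Thus $V(S_j)\le2\nu$ for every $j$, and $\bar V_r\le3\nu$. Lemma 6 also gives
$$\mathrm{tr}(S_jA_j)\le4\nu+3r\zeta\cdot rT=5\nu.$$
Since $S_1=I$ and $S_{j+1}\succeq\Sigma_j$, Lemma 7 applies with $a=5\nu$. Both acceptance conditions hold. ∎

### B.10 Proof of Corollary 1

Here $\kappa$ is constant and $K=\Theta(T)$. For (a), combine the two theorems, noting that $k=O(\log T)$.

For (b), Theorem 1 forces $k^{6r}$ to be at least a constant multiple of $T^\gamma$. Hence $\ln n$ is at least a constant multiple of $T^{\gamma/(6r)}$.

For (c), take $r=\lceil\ln T\rceil$ in Theorem 2. Conversely, suppose $r\le\ln T$ and the loss is polylogarithmic. Taking logarithms in Theorem 1 gives $(\ln K)/(2r)=O(r\log\log T)$, which is the claimed bound. ∎
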